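# A sharp threshold for the appropriate reduction of the posterior distribution in fully Bayesian inversions

Claude

*Autonomous unpublished manuscript*

## Summary

A fully Bayesian inversion is usually summarised by integrating some unknowns out of the joint posterior and locating a peak of what remains. For linear Gaussian problems, Sato, Fukahata & Nozue (2022) compared the reductions that retain all the model parameters with those that retain none, and concluded that only the latter remain appropriate on fine grids. This study treats the reductions that retain any $k$ linear functionals of the model parameters, and allows non-Gaussian priors and nonlinear forward maps. First, for log-concave priors we prove non-asymptotic bounds on the highest peak of every reduction. Suppose the posterior is exponentially consistent, there are $N$ data with signal-to-noise ratio $S$, and the prior scale is searched down to $e^{-\Lambda}$, with $\ln N\ll\Lambda\ll N$. Then the posterior concentrates on the highest peak below the threshold $k\Lambda=(N/2)\ln(1+S)$, and the peak collapses to zero above it. Second, for arbitrary scale priors and homogeneous forward maps, local peaks cannot repair this failure once $k$ is of order $N$. We bound their misfit from below with an explicit constant, which is attained over a range of parameters. Third, for Gaussian smoothing priors with power-law spectra, the smallest squared misfit among the peaks has exact order $n_*+k$ for $k=o(N)$, where $n_*$ is the number of resolvable components.

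## 1 Introduction

In a fully Bayesian inversion, the noise variance and the scale of the prior are inferred together with the model parameters. The resulting joint posterior is not Gaussian, and its peak moves when variables are integrated out. One must therefore decide which variables to integrate and which to optimise.

Sato et al. (2022) examined three choices for a linear observation equation with a Gaussian prior: the peak of the joint posterior (MAP), that of the marginal posterior of the model parameters (MMPM), and that of the marginal posterior of the hyperparameters (ABIC; Akaike 1980). Their main analytical result is a dichotomy, obtained from semianalytic formulae and order estimates. The MAP and MMPM agree asymptotically, ABIC agrees with the posterior mean (EAP), and each marginal posterior tends to a multiple of a delta function at its own peak. Their numerical experiments show that the first pair fails as the number $M$ of model parameters grows. They do not determine where the failure sets in, and they predict without proof that it persists in nonlinear problems.

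The contrast between joint and marginal modes goes back at least to O'Hagan (1976). The closest earlier analysis is that of MacKay (1999), who showed for Gaussian models that integrating out the hyperparameters gives a skewed and biased peak when many parameters are poorly determined. Dunlop et al. (2020) studied the recovery of hyperparameters by MAP and empirical Bayes estimates under conditionally Gaussian priors. Empirical Bayes is compared with fully Bayesian inference by Petrone et al. (2014), Rousseau & Szabó (2017) and Rizzelli et al. (2024). Bohr & Nickl (2021) give convergence rates for the MAP in nonlinear problems with prescribed hyperparameters. These results concern either all the model parameters or none of them.

This study replaces the dichotomy by thresholds in the number $k$ of retained dimensions, $0\le k\le M$. First, we show that for a log-concave prior the highest peak inherits the accuracy of the full posterior up to a threshold, and we find that threshold with its constant (Theorems 1 and 2). It does not depend on which functionals or hyperparameters are retained. Second, we prove the failure of local peaks for arbitrary scale priors and a class of nonlinear forward maps (Theorem 3). This also corrects the concentration statement for the MMPM: the posterior mass near such a peak is exponentially small. Third, we find the exact order of the misfit between ABIC and the MAP for smoothing priors (Theorem 4). The proofs are in the appendices.

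## 2 Framework

We first state the inverse problem and then define the reductions.

### 2.1 Fully Bayesian inversion with a scale prior

Let $\mathbf d\in\mathbb R^N$ be the data, whitened so that the error covariance is $\sigma^2\mathbf I$. The model parameters $\mathbf a\in\mathbb R^M$ predict the data $\mathbf f=F(\mathbf a)$. With a uniform hyperprior on a range of $(\sigma^2,\rho^2)$, the joint posterior is

$$p(\mathbf a,\sigma^2,\rho^2|\mathbf d)\propto \ell(\mathbf a,\sigma^2)\,\rho^{-P}g(\mathbf a/\rho),\qquad \ell(\mathbf a,\sigma^2)=\sigma^{-N}\exp\left(-\frac{|\mathbf d-\mathbf f|^2}{2\sigma^2}\right).\tag{1}$$

Here $|\cdot|$ is the Euclidean norm, $g\ge0$ is a Borel function and $P\le M$. If $g$ is a probability density, then $P=M$ and the prior is $\mathbf a=\rho\mathbf z$ with $\mathbf z\sim g$. Sato et al. (2022) take $F(\mathbf a)=\mathbf{Ha}$, $g(\mathbf z)\propto\exp(-\mathbf z^{\rm T}\mathbf{Gz}/2)$ and $P=\operatorname{rank}\mathbf G$.

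Asymptotic statements refer to a sequence of problems with $N\to\infty$ and

$$\mathbf d=\mathbf d_0+\mathbf e,\qquad \mathbf e\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I),\qquad \frac{|\mathbf d_0|^2}{N\sigma_0^2}\to S\in(0,\infty),\tag{2}$$

where $\mathbf d_0$ is deterministic and $\sigma_0$ is fixed.

### 2.2 Reductions of arbitrary dimension

A *reduction of dimension $k$* consists of a $k\times M$ matrix $\mathbf L$ of rank $k$ and a subset of $\{\sigma^2,\rho^2\}$. Let $\mathbf y$ collect $\mathbf{La}$ and these retained hyperparameters. Integrating eq. (1) over the other variables gives the reduced posterior $p(\mathbf y|\mathbf d)$.

A *peak* is a local maximum of $p(\mathbf y|\mathbf d)$ with finite positive height. A *highest peak* is a global maximum. More generally, we use this term for any point where the density is at least half its supremum.

Given such a point $\hat{\mathbf y}$, let $Q$ be the posterior conditioned on $\mathbf y=\hat{\mathbf y}$. The associated estimates are the means $\hat{\mathbf a}=\langle\mathbf a\rangle_Q$ and $\hat{\mathbf f}=\langle\mathbf f\rangle_Q$. The four estimates of Sato et al. (2022) are the extreme cases:

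| | both hyperparameters retained | neither retained |
|---|---|---|
| $k=M$ | MAP | MMPM |
| $k=0$ | ABIC | EAP |

Intermediate values of $k$ arise whenever one reports the mode of a few quantities of interest, or of the field in a subregion.

### 2.3 Semianalytic representation in the linear Gaussian problem

In the linear Gaussian problem, put $\alpha^2=\sigma^2/\rho^2$ and

$$\mathbf A=\mathbf H^{\rm T}\mathbf H+\alpha^2\mathbf G,\qquad \mathbf a_*=\mathbf A^{-1}\mathbf H^{\rm T}\mathbf d,\qquad s=|\mathbf d-\mathbf{Ha}_*|^2+\alpha^2\mathbf a_*^{\rm T}\mathbf{Ga}_*.$$

We assume that $\mathbf A$ is invertible, $s>0$ and $N+P>M$, and let the hyperparameters range over $(0,\infty)^2$. Gaussian integration gives

$$p(\sigma^2,\rho^2|\mathbf d)\propto\sigma^{-(N+P-M)}\alpha^{P}(\det\mathbf A)^{-1/2}e^{-s/(2\sigma^2)}.$$

Given the hyperparameters, $\mathbf{La}\sim\mathcal N(\mathbf{La}_*,\sigma^2\mathbf{LA}^{-1}\mathbf L^{\rm T})$.

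Suppose both hyperparameters are retained. For fixed $\alpha^2$, the only stationary point of the product of these densities is its maximum, at $\mathbf{La}=\mathbf{La}_*$ and $\sigma^2=s/(N+P-M+k)$. The peaks therefore have $\hat{\mathbf a}=\mathbf a_*(\alpha^2)$, where $\alpha^2$ runs over the local minima of

$$\Phi=(N+P-M+k)\ln s-P\ln\alpha^2+\ln\det\mathbf A+\ln\det(\mathbf{LA}^{-1}\mathbf L^{\rm T}).\tag{3}$$

The cases $k=0$ and $k=M$ are eqs (32) and (41) of Sato et al. (2022).

## 3 Statistical properties of the peaks

### 3.1 The highest peak

As Sato et al. (2022) observed, the joint posterior diverges at $\rho=0$. To discuss highest peaks we therefore bound the range of the hyperparameters. We assume the following for some number $B\ge2$.

**(A1)** The prior $g$ is a log-concave probability density, with mean $\boldsymbol\mu$ and covariance $\mathbf C$.

**(A2)** $F(\mathbf 0)=\mathbf 0$, and $|F(\mathbf a)-F(\mathbf a')|\le B\|\mathbf a-\mathbf a'\|$ for some seminorm $\|\cdot\|$.

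**(A3)** The range is $\sigma^2\in\mathcal I$ and $e^{-\Lambda}\le\rho\le\rho_+$. Here $\Lambda,\rho_+\ge1$, and $\mathcal I\subset[1/B,B]$ is a closed interval of length at least $1/B$.

**(A4)** None of $N$, $k$, $|\mathbf d|$, $\Lambda$, $\rho_+^2$, $\langle\|\mathbf z\|^2\rangle_g$ and $\boldsymbol\mu^{\rm T}\mathbf C^{-1}\boldsymbol\mu$ exceeds $B$.

Assumption (A1) covers proper Gaussian, Laplace and total-variation priors, with or without positivity constraints. The last quantity in (A4) vanishes for symmetric priors. No convexity of the data misfit is required, and $M$ does not appear.

Define

$$Z=\iiint\ell(\rho\mathbf z,\sigma^2)g(\mathbf z)\,d\mathbf z\,d\sigma^2d\rho^2,\qquad \ell_0=\max_{\sigma^2\in\mathcal I}\ell(\mathbf 0,\sigma^2),\qquad \Gamma=\ln(Z/\ell_0).$$

Up to $O(\ln B)$, $\Gamma$ is the log Bayes factor of the model against pure noise of the best-fitting variance.

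We call $\omega(\mathbf a)\ge0$ a *misfit* if $\omega(\mathbf 0)\le B$ and $|\omega(\mathbf a)-\omega(\mathbf a')|\le B\|\mathbf a-\mathbf a'\|$. Distances from the true data and from the true field are examples, for suitable $B$ and $\|\cdot\|$.

**Theorem 1.** *There is an absolute constant $C$ such that, under (A1)–(A4) and with $\eta=C(k+1)\ln B$, every highest peak of every reduction of dimension $k$ has the following properties.*

*(a) For every misfit $\omega$ and every $r\ge0$,*

$$\langle\omega\rangle_Q\le r+B^{-1}+e^{\eta}\left[\Pr(\omega>r\,|\,\mathbf d)+e^{k\Lambda-\Gamma}\right].\tag{4}$$

*(b) If $\Lambda\ge C\ln B$, then*

$$\langle\|\mathbf a\|\rangle_Q\le B^{-2}+e^{\eta+\Gamma-(k-2)\Lambda}.\tag{5}$$

The proof is in Appendix A. The theorem holds for each data set, so $\mathbf L$ may be chosen after seeing the data. When $k\Lambda$ is well below $\Gamma$, eq. (4) transfers to the peak any posterior error bound whose exceptional probability is much smaller than $e^{-\eta}$. When $k\Lambda$ is well above $\Gamma$, eq. (5) says that the peak collapses.

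To locate the transition, we use two conditions familiar from the theory of posterior consistency (Ghosal & van der Vaart 2017). They concern the unreduced inversion only, and are required for every $\varepsilon>0$.

**(C1)** The prior probability of $|\mathbf f-\mathbf d_0|\le\varepsilon\sqrt N$ is $e^{-o(N)}$.

**(C2)** For some $c_\varepsilon>0$, $\Pr(|\mathbf f-\mathbf d_0|>\varepsilon\sqrt N\,|\,\mathbf d)\le e^{-c_\varepsilon N}$ with probability tending to one.

**Theorem 2.** *Assume eq. (2), (C1), (C2), and (A1)–(A4) with $B$ polynomial in $N$. Let $\mathcal I$ be a fixed interval containing $\sigma_0^2$ and $(1+S)\sigma_0^2$, and let $\Lambda/\ln N\to\infty$ and $\Lambda/N\to0$. Fix $\delta\in(0,1)$. The following limits hold in probability, uniformly over the reductions concerned and their highest peaks.*

*(a) If $k\Lambda\le(1-\delta)\frac N2\ln(1+S)$, then $|\hat{\mathbf f}-\mathbf d_0|/\sqrt N\to0$. The posterior probability of $|\mathbf f-\hat{\mathbf f}|\le\varepsilon\sqrt N$ tends to one for every $\varepsilon>0$.*

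*(b) If $k\Lambda\ge(1+\delta)\frac N2\ln(1+S)$, then $|\hat{\mathbf f}|\to0$. The same posterior probability tends to zero for every $\varepsilon<\sigma_0\sqrt S$.*

The proof is in Appendix B. Below the threshold, every reduction predicts the same data as ABIC and the EAP, to within $o(\sqrt N)$. Above it, every reduction returns the underfitted solution. For a narrower range, $\Lambda=O(\ln N)$, the same proof gives conclusion (a) whenever $k=o(N/\ln N)$.

### 3.2 Local peaks

A natural response to the collapse is to discard the highest peak and use another local maximum. We now show that this cannot succeed when $k$ is of order $N$.

Let the hyperparameters range over $(0,\infty)^2$, let $N>2$, and let $g$ be arbitrary. We assume only that

$$F(t\mathbf a)=tF(\mathbf a)\qquad(t>0).\tag{6}$$

This holds for linear problems, and also for first-arrival traveltimes as a function of slowness. Put

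$$k_*=k-(M-P)-2j_\rho,\qquad N_*=N-2j_\sigma,\qquad \kappa=k_*/N_*,$$

where $j_\rho$ and $j_\sigma$ equal 1 if the corresponding hyperparameter is integrated out, and 0 otherwise.

For a peak with $\langle\sigma^{-2}\rangle_Q<\infty$, define

$$\hat\sigma^2=1/\langle\sigma^{-2}\rangle_Q,\qquad \tilde{\mathbf f}=\hat\sigma^2\langle\mathbf f/\sigma^2\rangle_Q.$$

If $\sigma^2$ is retained, or if $k=M$, the finiteness is automatic and $\tilde{\mathbf f}=\hat{\mathbf f}$. Indeed, under $Q$ either $\sigma^2$ is fixed, or $\mathbf f$ is fixed and $\sigma^2$ has an inverse gamma distribution. These cases include the MAP and MMPM.

**Theorem 3.** *Assume eq. (6) and $k_*>0$. Every peak with $\langle\sigma^{-2}\rangle_Q<\infty$ has the following properties.*

*(a) It satisfies*

$$\left\langle\frac{(\mathbf d-\mathbf f)\cdot\mathbf f}{\sigma^2}\right\rangle_Q=k_*,\qquad\left\langle\frac{|\mathbf d-\mathbf f|^2}{\sigma^2}\right\rangle_Q=N_*.\tag{7}$$

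*(b) If the posterior is proper, then with $x=k_*\hat\sigma^2/|\mathbf d|^2$,*

$$\Pr\left(|\mathbf f-\tilde{\mathbf f}|\le\tfrac12x|\mathbf d|\;\middle|\;\mathbf d\right)\le\exp\left[-(N-2)x^2/8\right].\tag{8}$$

*(c) Under eq. (2), if $\kappa\ge\kappa_0$ for a fixed $\kappa_0>0$, then*

$$\frac{|\tilde{\mathbf f}-\mathbf d_0|}{\sigma_0\sqrt N}\ge\frac{\sqrt{(1+2\kappa_0)^2+S}-\sqrt{1+S}}{2(1+\kappa_0)}-o(1).\tag{9}$$

*The remainder tends to zero in probability and does not depend on $g$, $F$, the reduction or the peak. Whenever $\kappa_0\ge1$ and $S\ge(1+2\kappa_0)^2$, the constant is attained by a peak of the joint posterior of a linear Gaussian problem.*

The proof is in Appendix C. For Gaussian priors, eq. (7) with $k=0$ corresponds to the re-estimation equations of MacKay (1992). With $k=M$ it corresponds to the balance conditions known for joint MAP estimation (Jin & Zou 2009; Pereyra et al. 2015; Sato et al. 2022).

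Sato et al. (2022, §2.3.3) describe $p(\mathbf a|\mathbf d)$ as tending to a delta function at the MMPM, while allowing that part of the mass may escape. For the MMPM, eq. (7) gives

$$x=\frac{P-2}{N-2}\,\frac{|\mathbf d-\hat{\mathbf f}|^2}{|\mathbf d|^2}.$$

If $P/N$ and the unexplained fraction of the data stay bounded away from zero, eq. (8) shows that all of the mass escapes from a peak of finite height, exponentially fast in $N$.

## 4 An analytic test

We now examine a family of smoothing problems in which the cost of each retained dimension can be found up to constants.

### 4.1 Model setting

Consider the linear Gaussian problem with $P=M$ and data given by eq. (2). Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathbf{HG}^{-1}\mathbf H^{\rm T}$, let $R$ be its rank, and let $\theta_i$ be the components of $\mathbf d_0$ in an orthonormal eigenbasis. We assume

$$\lambda_i\asymp Ni^{-q}\quad(i\le R),\qquad\theta_i^2\asymp Ni^{-1-2\nu}\quad(i\le N),\qquad q>1,\quad0<2\nu<q.\tag{10}$$

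Here $\asymp$ means that the ratio lies between two positive constants. The exponent $q$ describes the smoothing, and $\nu$ describes the smoothness of the signal. The number of signal components above the noise is of order

$$n_*=N^{1/(1+2\nu)}.$$

We assume that the grid resolves them, $R/n_*\to\infty$.

Appendix B verifies that Theorem 2 applies to this family, with $\rho_+=1$ and $k$ at most polynomial in $N$. We now let the hyperparameters range over $(0,\infty)^2$ and consider all peaks.

### 4.2 Results

**Theorem 4.** *In the setting of §4.1, let $K_N=o(N)$. There are constants $c,C>0$ such that, with probability tending to one, the following holds for every reduction of dimension $k\le K_N$ that retains both hyperparameters. Every peak satisfies*

$$|\hat{\mathbf f}-\mathbf d_0|^2\ge c\,(n_*+k),$$

*and at least one peak satisfies*

$$|\hat{\mathbf f}-\mathbf d_0|^2\le C\,(n_*+k).$$

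The proof is in Appendix D. For $k=0$, the order $n_*$ agrees with the empirical Bayes rate of Szabó et al. (2013). A reduction matches this order exactly when $k=O(n_*)$, however $\mathbf L$ is chosen.

Together, Theorems 3 and 4 show that these reductions have a consistent peak if and only if $k=o(N)$. The threshold in Theorem 3 therefore has the right order.

Taking $k=M$, the squared misfit of the best local MAP is of order $M$ throughout $n_*\ll M\ll N$, while the corresponding order for ABIC stays at $n_*$. This gives a rate for the deterioration under grid refinement that Sato et al. (2022) observed numerically.

## 5 Discussion and conclusions

The appropriateness of a reduction is governed by the number of model dimensions that it optimises. For the highest peak, the limit is set by the competition between $k\Lambda$ and the log Bayes factor. Selecting a local peak can extend the usable range to $k=o(N)$, but no further. In the smoothing problems of §4, full accuracy requires $k=O(n_*)$. ABIC and the MAP are thus the two ends of a family of estimates whose misfits take every intermediate order.

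The results have limits. Theorems 1 and 2 require a proper log-concave prior, and the constant in Theorem 2 requires $\Lambda\gg\ln N$. Theorem 3 allows improper and non-log-concave priors, but it does not cover maxima created by the boundary of a restricted search range. When $\sigma^2$ is integrated out and $k<M$, it concerns the precision-weighted estimate $\tilde{\mathbf f}$. We have not studied the cost of computing the peaks or of sampling the posterior.

## Appendix A: Bounds for the highest peak

In this appendix $C$ denotes an absolute constant that may increase from line to line, also within $\eta=C(k+1)\ln B$. An integral over a zero-dimensional space means evaluation.

### A.1 Sections of a log-concave prior

We use three published facts.

1. *The Prékopa–Leindler inequality* (Prékopa 1973). Let $0<t<1$. If non-negative measurable functions satisfy $h((1-t)x+tx')\ge h_0(x)^{1-t}h_1(x')^t$ for all $x,x'$, then $\int h\ge(\int h_0)^{1-t}(\int h_1)^t$. In particular, marginals of log-concave densities are log-concave.
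2. *Borell's lemma* (Borell 1974). For a log-concave random vector $\mathbf z$ and any seminorm, $\Pr(\|\mathbf z\|>u)\le2\exp[-u/(C\langle\|\mathbf z\|^2\rangle^{1/2})]$.
3. A log-concave density on $\mathbb R^k$ with identity covariance is bounded by $(Ck)^{k/2}$ (Lovász & Vempala 2007, Theorem 5.14).

Invertible linear changes of $\mathbf{La}$ and of $\mathbf a$ preserve highest peaks and their conditional distributions. We may therefore write $\mathbf z=(\boldsymbol\beta,\mathbf v)$, where $\boldsymbol\beta=\mathbf{Lz}$ has identity covariance under $g$. By fact 3,

$$g_{\max}:=\sup_{\boldsymbol\beta}\int g(\boldsymbol\beta,\mathbf v)\,d\mathbf v\le B^{Ck}.$$

Also $|\langle\boldsymbol\beta\rangle_g|^2\le\boldsymbol\mu^{\rm T}\mathbf C^{-1}\boldsymbol\mu\le B$. The seminorm $\|\mathbf z\|_*=\|\mathbf z\|+|\boldsymbol\beta|$ thus has second moment at most $6B$. Hence $T=\{\|\mathbf z\|_*\le3B\}$ has prior probability at least $1/2$, and

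$${\Pr}_g(\|\mathbf z\|_*>u)\le2e^{-u/(CB)}.\tag{A.1}$$

**Lemma.** *Let $0<t<1$. Suppose Borel functions $\phi,\phi^+\ge0$ satisfy $\phi^+((1-t)\mathbf z+t\mathbf z')\ge\phi(\mathbf z)$ for all $\mathbf z$ and all $\mathbf z'\in T$. Then, for every $\boldsymbol\beta$,*

$$\int(g\phi)(\boldsymbol\beta,\mathbf v)\,d\mathbf v\le2g_{\max}t^{-k}\int g\phi^+\,d\mathbf z.\tag{A.2}$$

*Proof.* By integrating over level sets, it suffices to treat indicator functions. Let $I$, $I^+$ and $I_T$ be the integrals over $\mathbf v$ of $g\phi$, $g\phi^+$ and $g1_T$. Log-concavity and fact 1 give, for every $\boldsymbol\beta'$,

$$I^+((1-t)\boldsymbol\beta+t\boldsymbol\beta')\ge I(\boldsymbol\beta)^{1-t}I_T(\boldsymbol\beta')^t\ge I(\boldsymbol\beta)I_T(\boldsymbol\beta')/g_{\max}.$$

The second inequality uses $I,I_T\le g_{\max}$. Integration over $\boldsymbol\beta'$ yields $t^{-k}\int g\phi^+\ge I(\boldsymbol\beta)/(2g_{\max})$. ∎

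### A.2 Height of the highest peak

For $\psi\ge0$, put

$$J_{\mathbf y}[\psi]=\int\rho^{-k}\int g(\mathbf z)\,\ell(\rho\mathbf z,\sigma^2)\,\psi\;d\mathbf v\,d\mathbf h,\qquad\mathbf z=(\mathbf{La}/\rho,\mathbf v).$$

Here $\mathbf h$ denotes the hyperparameters that are integrated out. Their range has volume at most $B^2$, as does that of the retained ones. We have

$$p(\mathbf y|\mathbf d)=J_{\mathbf y}[1]/Z,\qquad \langle\psi\rangle_Q=J_{\hat{\mathbf y}}[\psi]/J_{\hat{\mathbf y}}[1].$$

The assumptions give $\ell\le e^{B^2}$ everywhere, and $\ell(\rho\mathbf z,\sigma^2)\ge\exp(-B^C)$ for $\mathbf z\in T$. Therefore $Z\ge\exp(-B^C)$. By eq. (A.1), at least half of $Z$ comes from $\|\mathbf z\|_*\le B^C$, with a larger $C$. On that event $\mathbf y$ lies in a box of volume at most $e^\eta$. It follows that

$$J_{\hat{\mathbf y}}[1]\ge e^{-\eta}Z.\tag{A.3}$$

The assumptions also give

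$$|\ln\ell(\mathbf a,\sigma^2)-\ln\ell(\mathbf 0,\sigma^2)|\le1\qquad\text{if }\|\mathbf a\|\le B^{-10}.\tag{A.4}$$

Suppose now that $\Lambda\ge C\ln B$. Since $\ln\ell(\mathbf 0,\cdot)$ is $B^C$-Lipschitz on $\mathcal I$, we have $\ell(\mathbf 0,\sigma^2)\ge\ell_0/e$ on a subinterval of length $B^{-C}$. Restrict $\sigma^2$ to this subinterval, $\rho^2$ to $[e^{-2\Lambda},2e^{-2\Lambda}]$ and $\mathbf z$ to $T$. By eq. (A.4), this event contributes at least $B^{-C}e^{-2\Lambda}\ell_0$ to $Z$. On it, $\mathbf y$ lies in a box of volume at most $B^2(10Be^{-\Lambda})^k$. Hence

$$J_{\hat{\mathbf y}}[1]\ge e^{-\eta+(k-2)\Lambda}\ell_0.\tag{A.5}$$

### A.3 Proof of Theorem 1

We divide the integration domain into three regions.

*Large $\mathbf z$.* Apply the lemma with $t=1/2$, $\phi=1\{\|\mathbf z\|_*>u\}$ and $\phi^+=1\{\|\mathbf z\|_*>(u-3B)/2\}$. Using $\rho^{-k}\le e^{B^2}$, $\ell\le e^{B^2}$ and eqs (A.1) and (A.3), we obtain

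$$Q(\|\mathbf z\|_*>u)\le\exp[B^C-u/(CB)].$$

There is thus an absolute constant $C_0$ such that $u_0=B^{C_0}$ satisfies

$$\big\langle(1+\|\mathbf z\|_*)\,1\{\|\mathbf z\|_*>u_0\}\big\rangle_Q\le B^{-10}.\tag{A.6}$$

*Small $\rho$.* Put $\rho_1=B^{-10}/u_0$ and $\mathcal S=\{\|\mathbf z\|_*\le u_0,\ \rho\le\rho_1\}$. On $\mathcal S$ we have $\|\mathbf a\|\le B^{-10}$, so $\ell\le e\ell_0$. Therefore $J_{\mathbf y}[1_{\mathcal S}]\le eB^2e^{k\Lambda}g_{\max}\ell_0$, and eq. (A.3) gives

$$Q(\mathcal S)\le e^{\eta+k\Lambda-\Gamma}.\tag{A.7}$$

*The remainder.* Put $\mathcal R=\{\|\mathbf z\|_*\le u_0,\ \rho>\rho_1\}$. Let $\|\mathbf z\|_*\le u_0$ and $\mathbf z'\in T$. Replace $\mathbf z$ by $(1-t)\mathbf z+t\mathbf z'$, and replace $(\sigma^2,\rho^2)$ by any $(\sigma'^2,\rho'^2)$ in the range whose coordinates differ from it by at most $t$. Then $\mathbf a=\rho\mathbf z$ moves by at most $B^C\sqrt t$ in the seminorm. Both $\omega$ and $\ln\ell$ change by at most $B^C\sqrt t$.

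Choose $t=B^{-C_1}\le1/B$, with $C_1$ absolute, so that these changes are at most $1/(2B)$. The lemma then applies to

$$\phi=\ell(\rho\mathbf z,\sigma^2)\,1\{\|\mathbf z\|_*\le u_0,\ \omega(\rho\mathbf z)>r+1/(2B)\},\qquad\phi^+=e\,\ell(\rho'\mathbf z,\sigma'^2)\,1\{\omega(\rho'\mathbf z)>r\}.$$

Average eq. (A.2) over the admissible $(\sigma'^2,\rho'^2)$, which form a set of area at least $t^2$. This gives

$$\int g\phi\,d\mathbf v\le2e\,g_{\max}t^{-k-2}Z\Pr(\omega>r|\mathbf d).$$

Multiplying by $\rho^{-k}\le\rho_1^{-k}$ and integrating over $\mathbf h$, we find

$$J_{\mathbf y}\big[1_{\mathcal R}1\{\omega>r+1/(2B)\}\big]\le e^\eta Z\Pr(\omega>r|\mathbf d).\tag{A.8}$$

The argument also allows $r=-1$, which gives $J_{\mathbf y}[1_{\mathcal R}]\le e^\eta Z$.

To prove (a), note that $\omega\le B^2(1+\|\mathbf z\|_*)$. By eq. (A.6), the first region contributes at most $B^{-8}$ to $\langle\omega\rangle_Q$. On the other two, $\omega\le B^C$. Equations (A.3), (A.7) and (A.8) then give eq. (4).

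To prove (b), note that the first two regions together contribute at most $B^{-2}$ to $\langle\|\mathbf a\|\rangle_Q$. On $\mathcal R$ we have $\|\mathbf a\|\le B^C$, and eq. (A.5) gives $Q(\mathcal R)\le e^{\eta+\Gamma-(k-2)\Lambda}$. ∎

## Appendix B: The threshold

### B.1 Proof of Theorem 2

All remainders here are understood in probability. Equation (2) gives $|\mathbf e|^2=N\sigma_0^2+o(N)$ and $\mathbf e\cdot\mathbf d_0=o(N)$. If $|\mathbf d-\mathbf f|^2=Nv$, the maximum of $\ln\ell$ over $\sigma^2>0$ is $-\frac N2(1+\ln v)$, attained at $\sigma^2=v$. Hence

$$\ln\ell_0=-\tfrac N2\left[1+\ln\left((1+S)\sigma_0^2\right)\right]+o(N).$$

On the event $|\mathbf f-\mathbf d_0|\le\varepsilon\sqrt N$ we have $v=\sigma_0^2+O(\varepsilon)+o(1)$. For a lower bound on $Z$, integrate over this event and over $\sigma^2$ within $\varepsilon$ of $\sigma_0^2$, and use (C1). For an upper bound, note that by (C2) the event carries at least half of $Z$. Letting $\varepsilon\to0$ gives

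$$\ln Z=-\tfrac N2(1+\ln\sigma_0^2)+o(N),\qquad\Gamma=\tfrac N2\ln(1+S)+o(N).\tag{B.1}$$

In case (a), $k+1=O(N/\Lambda)$, so $\eta=o(N)$. Apply eq. (4) with $\omega=|\mathbf f-\mathbf d_0|$ and $r=\varepsilon\sqrt N$, enlarging $B$ if necessary. By (C2) and eq. (B.1), $|\hat{\mathbf f}-\mathbf d_0|\le\langle\omega\rangle_Q\le\varepsilon\sqrt N+o(1)$ for every $\varepsilon>0$.

In case (b), $\eta+2\Lambda=o(k\Lambda)$. The exponent in eq. (5) is then at most $-cN$ for some $c>0$, so $|\hat{\mathbf f}|\le B\langle\|\mathbf a\|\rangle_Q\to0$.

The statements about posterior probabilities follow from (C2) and the triangle inequality. None of the random events used depends on the reduction. ∎

### B.2 Verification for the smoothing problems

In the setting of §4.1, take $\|\mathbf a\|=|\mathbf{Ha}|$ and $\rho_+=1$. Then $\boldsymbol\mu=\mathbf 0$ and $\langle\|\mathbf z\|^2\rangle_g=\sum\lambda_i=O(N)$, so (A1)–(A4) hold with polynomial $B$, with probability tending to one. Given $\rho$, the components $f_i$ are independent $\mathcal N(0,\rho^2\lambda_i)$ variables under the prior.

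For (C1), choose a fixed $j$ with $\sum_{i>j}(\lambda_i+\theta_i^2)\le\varepsilon^2N/4$, and let $\rho\in[1/2,1]$. By Markov's inequality, $\sum_{i>j}(f_i-\theta_i)^2\le\varepsilon^2N/2$ with probability at least $1/2$. The same bound holds for the sum over $i\le j$ with probability bounded away from zero, because there $\lambda_i\asymp\theta_i^2\asymp N$. Independence proves (C1), and with it the lower bound on $Z$ in eq. (B.1).

For (C2), let $\Pi$ project on the first $\lceil N^b\rceil$ components, where $1/q<b<1$. Under the prior, $(\mathbf I-\Pi)\mathbf f$ has total variance $o(N)$ and largest variance $o(1)$. By Gaussian concentration, for each $\delta>0$ the event $|(\mathbf I-\Pi)\mathbf f|>\delta\sqrt N$ has prior probability decaying faster than any exponential in $N$. Since $\ell\le e^{O(N)}$ and $Z\ge e^{-O(N)}$, so does its posterior probability.

Outside that event,

$$|\mathbf e\cdot(\mathbf f-\mathbf d_0)|\le|\mathbf e\cdot\mathbf d_0|+|\Pi\mathbf e|\,|\mathbf f|+\delta\sqrt N|\mathbf e|,\qquad|\Pi\mathbf e|=o(\sqrt N).$$

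If $|\mathbf f-\mathbf d_0|>\varepsilon\sqrt N$ and $\delta$ is small enough, the right-hand side is at most $|\mathbf f-\mathbf d_0|^2/4$. Then $|\mathbf d-\mathbf f|^2\ge|\mathbf e|^2+\varepsilon^2N/2$, so $\ell$ is exponentially smaller than the lower bound on $Z$. This proves (C2).

## Appendix C: Proof of Theorem 3

### C.1 The balance identities

Consider the rescaling $(\mathbf a,\sigma,\rho)\mapsto(t\mathbf a,u\sigma,t\rho)$, and let $\mathbf y_{t,u}$ be the image of $\hat{\mathbf y}$. The rescaling leaves $g(\mathbf a/\rho)$ unchanged. Its Jacobian on the integrated variables is $t^{M-k+2j_\rho}u^{2j_\sigma}$. Equations (1) and (6) therefore give

$$\frac{p(\mathbf y_{t,u}|\mathbf d)}{p(\hat{\mathbf y}|\mathbf d)}=t^{-k_*}u^{-N_*}\langle e^{Y}\rangle_Q,\qquad Y=\frac{|\mathbf d-\mathbf f|^2}{2\sigma^2}-\frac{|\mathbf d-t\mathbf f|^2}{2u^2\sigma^2}.$$

At a peak this ratio is at most one near $(t,u)=(1,1)$. Taking $t=1$ and $u>1$ shows that $|\mathbf d-\mathbf f|^2/\sigma^2$ is $Q$-integrable. Since $\sigma^{-2}$ is also integrable, so is $Y$.

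We now use Jensen's inequality, as in the EM algorithm (Dempster et al. 1977). Near $(1,1)$ it gives

$$\langle Y\rangle_Q-k_*\ln t-N_*\ln u\le0,$$

with equality at $(1,1)$. The left-hand side is smooth, so both its partial derivatives vanish there. This is eq. (7).

### C.2 Posterior mass near a peak

Let $D_\tau=\{\mathbf f:(\mathbf d-\mathbf f)\cdot\mathbf f\ge\tau|\mathbf d|^2\}$. This is the ball with centre $\mathbf d/2$ and radius $|\mathbf d|\sqrt{1/4-\tau}$. Equation (7) and concavity give $\tilde{\mathbf f}\in D_x$, so in particular $x\le1/4$.

Put $\tau=x/2$. The radii of $D_\tau$ and $D_x$ differ by at least $x|\mathbf d|/2$. The event in eq. (8) is therefore contained in $\mathcal A=\{\mathbf a:F(\mathbf a)\in D_\tau\}$.

On $D_\tau$, both $|\mathbf f|$ and $|\mathbf d-\mathbf f|$ are at most $|\mathbf d|$. Hence

$$|\mathbf d-(1+\tau)\mathbf f|^2\le|\mathbf d-\mathbf f|^2-2\tau^2|\mathbf d|^2+\tau^2|\mathbf d|^2\le(1-\tau^2)|\mathbf d-\mathbf f|^2.$$

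Integrating out the hyperparameters gives $p(\mathbf a|\mathbf d)\propto|\mathbf d-\mathbf f|^{-(N-2)}\pi(\mathbf a)$, where $\pi(\mathbf a)=\int\rho^{-P}g(\mathbf a/\rho)\,d\rho^2$. This function satisfies $\pi(t\mathbf a)=t^{2-P}\pi(\mathbf a)$. A change of variables now yields

$$1\ge\Pr((1+\tau)\mathcal A\,|\,\mathbf d)\ge(1+\tau)^{M-P+2}(1-\tau^2)^{-(N-2)/2}\Pr(\mathcal A|\mathbf d).$$

Thus $\Pr(\mathcal A|\mathbf d)\le e^{-(N-2)\tau^2/2}$, which proves eq. (8).

### C.3 The lower bound on the misfit

Write $\mathbf r=\mathbf d-\mathbf f$ and $\zeta=1/(2+2\kappa)$. Take averages under $Q$ with the weight $\hat\sigma^2/\sigma^2$. Equation (7) says that $\langle\mathbf r\cdot\mathbf d\rangle=(1+\kappa)\langle|\mathbf r|^2\rangle$, or equivalently

$$\langle|\mathbf r-\zeta\mathbf d|^2\rangle=\zeta^2|\mathbf d|^2.$$

So $\mathbf d-\tilde{\mathbf f}$ lies in the ball with centre $\zeta\mathbf d$ and radius $\zeta|\mathbf d|$. These balls are nested and shrink as $\kappa$ grows. With $\zeta_0=1/(2+2\kappa_0)$, we obtain

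$$|\tilde{\mathbf f}-\mathbf d_0|=|\mathbf e-(\mathbf d-\tilde{\mathbf f})|\ge|\mathbf e-\zeta_0\mathbf d|-\zeta_0|\mathbf d|.\tag{C.1}$$

After division by $N\sigma_0^2$, the quantities $|\mathbf e|^2$, $\mathbf e\cdot\mathbf d$ and $|\mathbf d|^2$ tend to $1$, $1$ and $1+S$. This gives eq. (9).

### C.4 Attainment of the constant

Let $\kappa_0\ge1$, $m=1+2\kappa_0$ and $S\ge m^2$. Define the following numbers in $(0,1)$:

$$\vartheta=\sqrt{\frac{1+S}{m^2+S}},\qquad u_1=\frac{1-\vartheta}{1+m},\qquad u_2=\frac{1+m\vartheta}{1+m}.$$

Take $k=M=P=\lceil\kappa_0N\rceil$ and $\mathbf H=(\mathbf I\ \ \mathbf 0)$. On the observed coordinates, let $\mathbf G$ have eigenvalue $u_1/(1-u_1)$ along $\mathbf d_0$ and $u_2/(1-u_2)$ on the orthogonal complement. Let it be the identity on the other coordinates.

At $\alpha^2=1$, the residual $\mathbf r=\mathbf d-\mathbf{Ha}_*$ is, up to $o(\sqrt N)$,

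$$u_1\mathbf d_0+u_2\mathbf e=\zeta_0\mathbf d+\vartheta(\mathbf e-\zeta_0\mathbf d).$$

Since $\zeta_0|\mathbf d|/|\mathbf e-\zeta_0\mathbf d|\to\vartheta$, this residual gives asymptotic equality in eq. (C.1). It remains to find a peak with $\alpha^2\to1$.

For general $\alpha^2$, the two residual factors obey $du_j/d\ln\alpha^2=u_j(1-u_j)$. By eq. (3), $d\Phi/d\ln\alpha^2$ has the sign of $\mathbf r\cdot\mathbf{Ha}_*-(P/N)|\mathbf r|^2$. After division by $N\sigma_0^2$, this tends in probability to

$$\chi=Su_1[1-(1+\kappa_0)u_1]+u_2[1-(1+\kappa_0)u_2].$$

Substitution at $\alpha^2=1$ gives $\chi=0$ and

$$\frac{d\chi}{d\ln\alpha^2}=\frac{\vartheta(1-\vartheta)}{(1+m)^2}\left[S(m+\vartheta)-m^2(1+m\vartheta)\right]>0,$$

because $S\ge m^2$ and $m+\vartheta>1+m\vartheta$. So $\Phi$ has a local minimum in any fixed neighbourhood of $\alpha^2=1$, with probability tending to one. ∎

## Appendix D: Proof of Theorem 4

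### D.1 Preliminary estimates

By rescaling we take $\sigma_0=1$, and we may assume $K_N\ge n_*$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on eq. (10). In the eigenbasis, $d_i=\theta_i+e_i$, where the $e_i$ are independent standard normal variables. Put

$$w_i=\frac{\lambda_i}{\lambda_i+\alpha^2},\qquad\gamma=\sum w_i,\qquad X=\sum w_i(1-w_i)d_i^2.$$

Then $\hat f_i=w_id_i$ and $s=\sum(1-w_i)d_i^2$. Differentiating eq. (3) gives

$$\Phi':=\frac{d\Phi}{d\ln\alpha^2}=(N+k)\frac Xs-(\gamma+k-\gamma_L),\qquad\gamma_L=\operatorname{Tr}\left(\Pi_L\mathbf A^{-1/2}\mathbf H^{\rm T}\mathbf{HA}^{-1/2}\right),$$

where $\Pi_L$ is the orthogonal projector on the range of $\mathbf A^{-1/2}\mathbf L^{\rm T}$. The matrix multiplying $\Pi_L$ has trace $\gamma$ and eigenvalues in $[0,1]$, so $0\le\gamma_L\le\min(k,\gamma)$. For every $\mathbf L$, therefore,

$$(N+k)X/s-\gamma-k\le\Phi'\le(N+k)X/s-\max(\gamma,k).\tag{D.1}$$

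Let $n_0=(N/K_N)^{1/(4\nu)}$. Then $n_0\to\infty$ and $n_0\le\sqrt{n_*}$. Call an index *adverse* if $e_i\operatorname{sgn}\theta_i\le-1$; this has probability greater than $0.15$. By the strong law of large numbers, the following hold together with probability tending to one:

- $|\mathbf e|\ge3\sqrt N/4$;
- $\sum_{i\le m}e_i^2\le2m$ for every real $m\in[n_0,N]$;
- for every such $m$, at least $m/20$ indices in $(m/2,m]$ are adverse.

We work on this event. Since $w_i$ decreases in $i$, summation by parts gives

$$\sum w_ie_i^2\le2\gamma+2n_0\qquad\text{for every }\alpha^2.\tag{D.2}$$

Write $\alpha^2=Nn^{-q}$ with $n>0$. For $i\le R$, eq. (10) gives $w_i\asymp\min\{1,(n/i)^q\}$ and $1-w_i\asymp\min\{1,(i/n)^q\}$. Split the sums at $i=n$ and use $q>\max(1,2\nu)$. For $n_0\le n\le R$, this gives

$$\gamma\asymp\sum w_i^2\asymp n,\qquad\sum w_i(1-w_i)\theta_i^2\asymp\sum(1-w_i)\theta_i^2\asymp Nn^{-2\nu}.\tag{D.3}$$

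For $n>R$ we have $\gamma\le R$, and $1-w_i$ is at most its value at $n=R$. With $\bar n=\min(n,R)$, it follows that

$$X\lesssim\bar n+N\bar n^{-2\nu}\qquad(n\ge n_0).\tag{D.4}$$

### D.2 Lower bound for every peak

Put $\Delta=|\hat{\mathbf f}-\mathbf d_0|^2$. An adverse index contributes at least $w_i^2+(1-w_i)^2\theta_i^2$ to $\Delta$.

If $n<n_0$, the adverse indices in $(n_0/2,n_0]$ give $\Delta\gtrsim Nn_0^{-2\nu}\ge K_N\gtrsim n_*+k$.

If $n\ge n_0$, the adverse indices in $(\bar n/2,\bar n]$ give

$$\Delta\gtrsim\bar n+N\bar n^{-2\nu}.$$

For $n>R$ this uses $NR^{-2\nu}\le R$. Hence $\Delta\gtrsim n_*$, and $\Delta\gtrsim X$ by eq. (D.4).

It remains to show $\Delta\gtrsim k$. This is immediate if $\Delta\ge N/16$. Otherwise $s\ge|\mathbf d-\hat{\mathbf f}|^2\ge N/4$. At a peak $\Phi'=0$, so eq. (D.1) gives $X\ge ks/(N+k)\ge k/8$.

### D.3 Existence of an accurate peak

For a small fixed $\delta\in(0,1)$, put

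$$n_1=\delta\left(\frac N{n_*+k}\right)^{1/(2\nu)},\qquad n_2=\frac{n_*}\delta.$$

For large $N$ we have $n_0\le n_1\le\delta n_*<n_2\le R$, uniformly in $k\le K_N$.

At $n=n_1$, use $d_i^2\ge\theta_i^2/2-e_i^2$ with eqs (D.2) and (D.3). This gives

$$X\ge c\,\delta^{-2\nu}(n_*+k)-Cn_*,$$

with $c$ and $C$ independent of $\delta$. Also $s\le|\mathbf d|^2\lesssim N$ and $\gamma+k\lesssim n_*+k$. For small enough $\delta$, eq. (D.1) gives $\Phi'>0$.

The value $n=n_2$ does not depend on the reduction. There Chebyshev's inequality gives, with remainders in probability,

$$s=N+o(N),\qquad X=\sum w_i(1-w_i)(1+\theta_i^2)+o(n_*).$$

Since $K_N=o(N)$, eqs (D.1) and (D.3) yield, simultaneously for all the reductions,

$$\Phi'\le-\sum w_i^2+\sum w_i(1-w_i)\theta_i^2+o(n_*)\le\left[-c/\delta+C\delta^{2\nu}+o(1)\right]n_*.$$

This is negative for small enough $\delta$.

Thus $\Phi$ is decreasing at $\alpha^2=Nn_2^{-q}$ and increasing at the larger value $\alpha^2=Nn_1^{-q}$. It has a local minimum between them, which is a peak by §2.3. At this peak, eqs (D.2) and (D.3) give

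$$\Delta\le2\sum(1-w_i)\theta_i^2+2\sum w_ie_i^2\lesssim Nn_1^{-2\nu}+n_2=\delta^{-2\nu}(n_*+k)+n_*/\delta.$$

As $\delta$ is fixed, this is the required upper bound. ∎
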